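\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pt}{pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\title{Privacy Can Square the Approximation Factor\\ of Improper Distribution Learning, but No More}
\author{Claude}
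\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $C\ge2$, we construct a class of distributions that is agnostically learnable in total variation distance with approximation factor $C$, but with no factor below $C^2$ under $(\eps,\delta)$-differential privacy with $\delta=o(1/n)$, however large the sample size $n$. We prove that no larger gap is possible: on standard Borel domains, factor $C$ without privacy always implies factor $C^2$ with privacy, using a finite but possibly much larger sample. Learners may be improper throughout. Our construction also shows that, in the realizable setting, the sample complexity of a recent reduction of Afzali et al.\ is optimal in the worst case, for polynomial rates, constant confidence and small $\delta$.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

How much must a density estimator give up in order to protect its samples? In \emph{distribution learning}, we receive samples from an unknown $q$ and look for a hypothesis close to $q$ in total variation distance. In the \emph{realizable} setting, $q$ belongs to a known class $\cH$. In the \emph{agnostic} setting, $q$ is arbitrary, and we ask for error $C\cdot\opt(q)+\alpha$, where $\opt(q)$ is the distance from $q$ to $\cH$. More data makes $\alpha$ smaller, but leaves the \emph{approximation factor} $C$ unchanged.

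Ashtiani conjectured that every learnable class remains learnable under $(\eps,\delta)$-differential privacy~\cite{DMNS06}. Bun, Kamath, Mouzakis and Singhal~\cite{BKMS24} showed that this fails at a fixed target error: their class is learnable to constant error from $O(1)$ samples, and no private learner matches that error with any finite sample. They asked for a counterexample that is learnable to every error. Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis and Singhal~\cite{AAB26} recently proved that none exists. They showed that a class with realizable sample complexity $m(\alpha,\beta)$, for error $\alpha$ and failure probability $\beta$, is privately learnable from
\begin{equation}\label{eq:aab}
O\left(m\left(\frac{1}{512\,m(\alpha/3,1/32)},\frac1{16}\right)\frac{\log(4/\delta)\log(4/\beta)}{\eps}\right)
\end{equation}
samples. They also showed that agnostic learnability implies private agnostic learnability. Any strengthening of the separation in~\cite{BKMS24} to all target errors must therefore be quantitative.

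\begin{question}
Among classes that are learnable to every error, how much can privacy increase the approximation factor? How much can it increase the sample complexity?
\end{question}

We answer the first part exactly for all $C\ge2$. This is the usual range, since $2$ is the best factor that can be guaranteed even for finite classes~\cite{BKM19}.

\begin{theorem}[Informal version of Theorems~\ref{thm:lower} and~\ref{thm:upper}]\label{thm:informal}
Allow improper learners, and require $\delta=o(1/n)$ of private learners.
\begin{enumerate}
\item For every $C\ge2$, there is a class on a countable domain that is agnostically learnable with factor $C$, but is not privately agnostically learnable with any factor below $C^2$.
\item For every $C\ge1$, every class on a standard Borel domain that is agnostically learnable with factor $C$ is privately agnostically learnable with factor $C^2$.
\end{enumerate}
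\end{theorem}

Thus, in the worst case, privacy turns $2$ into exactly $4$ and $3$ into exactly $9$. For the second part of the question, we show that the nested occurrence of $m$ in~\eqref{eq:aab} is unavoidable.

\begin{theorem}[Informal version of Theorem~\ref{thm:samples}]
For every non-increasing $f$ with $f(\alpha)\ge1/\alpha$, there is a class that is learnable to every error $\alpha$ from $O(f(\alpha))$ samples, while for $\alpha\le1/8$ and $\delta\le1/(64n^2)$ every $(\eps,\delta)$-private learner needs
\[
n=\Omega\left(f\left(\frac1{f(8\alpha)}\right)\frac{\log(1/\delta)}{\eps}\right).
\]
\end{theorem}

For example, the rate $v/\alpha^2$ can become $\Theta(v^3\log(1/\delta)/(\alpha^4\eps))$, which matches~\eqref{eq:aab} for constant $\beta$. An exponential rate can become doubly exponential.

Both examples extend the trapdoor of~\cite{BKMS24}, in which a heavy \emph{hard component} is unlocked by a lighter, noisy \emph{key} that a private learner cannot use. We add a still lighter \emph{tag} that names the distribution, and we strengthen the trapdoor so that a private learner who sees no tags recovers almost none of the hard component or the key. In the agnostic example the three weights are roughly $1-1/C$, $1/C-1/C^2$ and $1/C^2$. Deleting the tag costs an adversary $1/C^2$. A non-private learner then loses only the tag and the key, of total mass $1/C$, while a private learner loses everything.

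The upper bound follows the outline of~\cite{AAB26}: learn, privately draw synthetic data from the result, and learn again. Even with a lossless sampler, the triangle inequality gives only the factor $C^2+2C$ for this outline. We reach $C^2$ with two further arguments. First, diffuse contamination cannot contribute to a learner's guarantee, so the learner must recover enough of the uncontaminated mass. Second, a regularity lemma lets us reweight the synthetic data so that the second run behaves as if it had received that mass, although we cannot identify it. The resulting sample size is doubly exponential in a polynomial of the non-private one. We leave open whether factor $C^2$ is attainable with polynomial overhead, and whether it is optimal for $1<C<2$.

\paragraph{Related Work.}
The closest works are~\cite{BKMS24,AAB26}. Ben-David, Bie, Kamath and Lechner~\cite{BBKL23} used the deletion of a trapdoor to separate realizable from robust learning. For finite classes, factor $3$ is classical~\cite{DL01} and is also attainable privately~\cite{BKSW19,AAK21}; see~\cite{AAL24} for private agnostic learning of infinite classes. Our privacy lower bound is a version of the fingerprinting method~\cite{BUV14,DSSUV15}, which was extended to very weak accuracy guarantees in~\cite{PTU23}. Flattening over cells, and hiding mass on a sparse random set, are familiar from work on approximation factors~\cite{CDSS14,BKM19}. Our upper bound also uses subsample-and-aggregate~\cite{NRS07}, the weak regularity argument of Frieze and Kannan~\cite{FK99}, and a private sampler in the spirit of~\cite{RSSS21,Coh23,AAB26}. We prove the versions of these tools that we need.

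\section{Preliminaries}

\textbf{General Notation.}
Domains are standard Borel spaces, and all algorithms are Borel. A learner may output any distribution on the domain. The point mass at $x$ is $\pt(x)$. For finite measures, $|\mu|$ is the total mass, $\|\mu-\nu\|$ is the $L_1$-distance, and $\mu\wedge\nu$ is the largest measure below both. We write $\mu_c$ for the restriction of $\mu$ to a set $c$, normalized to have mass one; if $\mu(c)=0$, it is an arbitrary fixed distribution. The \emph{overlap} of two measures is
\[
\ov(\mu,\nu):=|\mu\wedge\nu|.
\]
For distributions, $\TV(\mu,\nu)=1-\ov(\mu,\nu)$. Given a reference measure $\lambda$, we write $\mu(x)$ for the density of $\mu$ and call $\{(x,s):0<s<\mu(x)\}$ its \emph{subgraph}. Overlap is the inner product of the indicators of the two subgraphs in $L_2(\lambda\times\mathrm{Leb})$. Further standard facts, and the measurability of our algorithms, are covered in Appendix~\ref{sec:facts}.

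\begin{definition}[Differential Privacy~\cite{DMNS06}]
A mechanism $M$ is $(\eps,\delta)$-DP if $\Prob[M(X)\in E]\le e^\eps\Prob[M(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one entry.
\end{definition}

\begin{definition}[Agnostic Learning]
Let $\opt(q):=\inf_{p\in\cH}\TV(p,q)$. The class $\cH$ is \emph{$C$-agnostically learnable} if, for every $\alpha>0$, there are $n$ and a learner $A$ such that every distribution $q$ satisfies
\begin{equation}\label{eq:agn}
\E_{X\sim q^{\otimes n}}\,\TV(A(X),q)\le C\opt(q)+\alpha.
\end{equation}
It is \emph{privately $C$-agnostically learnable} if, for all $\alpha,\eps,\kappa>0$, this holds for some $n$ and some $(\eps,\kappa/n)$-DP learner.
\end{definition}

Some restriction on $n\delta$ is necessary, since running any learner on $m$ random records is $(0,m/n)$-DP. Using expected error loses nothing. By convexity of $\TV$ and Hoeffding's inequality, averaging the outputs on $O(\log(1/\beta)/\alpha^2)$ disjoint datasets gives error $C\opt(q)+2\alpha$ with probability $1-\beta$, with the same privacy parameters.

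\section{The Construction and Lower Bounds}\label{sec:lower}

The parameters are weights $a\in(0,1]$ and $b,t\ge0$ with $b+t\le a$, a precision $\zeta\in(0,1/4]$, and a dimension $d\ge1$. Set $k:=\lceil8\ln(2/\zeta)\rceil$ and $\sigma:=\zeta/(2k)$, and let $\dist$ denote normalized Hamming distance. For $\theta\in\{\pm1\}^d$ we define three distributions.
\begin{itemize}
\item The \emph{hard component} $P_\theta$ draws $j_1,\dots,j_k\in[d]$ independently and uniformly, and outputs $(j_1,\dots,j_k,\theta_{j_1},\dots,\theta_{j_k})$.
\item The \emph{key} $K_\theta$ flips each coordinate of $\theta$ independently with probability $\sigma$, conditioned on the result being within distance $2\sigma$ of $\theta$.
\item The \emph{tag} $T_\theta$ outputs $\theta$.
\end{itemize}
Each output is labeled with its type and with $(a,b,t,\zeta,d)$, so the three supports are disjoint. With one more point $*$, common to all parameter choices, let
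\begin{equation}\label{eq:construction}
D_\theta:=(1-a)\pt(*)+(a-b-t)P_\theta+bK_\theta+tT_\theta.
\end{equation}
Let $D_\theta^-$ be the same mixture with $T_\theta$ replaced by $K_\theta$. Each of our classes uses countably many parameter choices, and so has a countable domain.

Since $\ov(P_z,P_\theta)=(1-\dist(z,\theta))^k$, a single key determines the hard component:
\begin{equation}\label{eq:key}
\TV(P_z,P_\theta)\le2\sigma k=\zeta\qquad\text{for every $z$ in the support of $K_\theta$.}
\end{equation}

We first show that a private mechanism cannot use keys. The bound $n\delta$ on its success probability will be needed both for the exact factor and for the dependence on $\log(1/\delta)$.

\begin{lemma}\label{lem:finger}
Fix $n,L,\eps$ and $\sigma\in(0,1/2)$. Let $\theta$ be uniform in $\{\pm1\}^d$, and obtain each of $x_1,\dots,x_n$ by independently flipping the coordinates of $\theta$ with probability $\sigma$. Suppose that an $(\eps,\delta)$-DP mechanism maps $(x_1,\dots,x_n)$ to a list of at most $L$ vectors in $\{\pm1\}^d$. The probability that some listed $y$ has $\langle y,\theta\rangle\ge d/3$ is at most $n\delta+O(1/d)$, where the constant depends only on $n,L,\eps,\sigma$.
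\end{lemma}

\begin{proof}
The columns $\omega_j:=(\theta_j,x_{1,j},\dots,x_{n,j})$ are i.i.d.\ from a law $\pi$ with full support on $\{\pm1\}^{n+1}$. Number their entries $0,\dots,n$. Let $V_i\subseteq L_2(\pi)$ consist of the functions with conditional mean zero given all entries other than the $i$-th. Then $V_i^\perp$ consists of the functions that do not depend on entry $i$. By full support, $(V_0+\dots+V_n)^\perp$ consists of the constants. Entry $0$ has mean zero, so it equals $g_0+\dots+g_n$ for some $g_i\in V_i$. These functions are bounded in absolute value by some $B=B(n,\sigma)$, and
\[
\langle y,\theta\rangle=\sum_{i=0}^nZ_i(y),\qquad Z_i(y):=\sum_{j=1}^dy_j\,g_i(\omega_j).
\]
Put $\tau:=1/(3(n+1))$, and let $E_i$ be the event that some listed $y$ has $Z_i(y)\ge\tau d$. It suffices to bound $\sum_i\Prob[E_i]$.

Given $x_1,\dots,x_n$ and the list, the terms of $Z_0(y)$ are independent with mean zero. Chebyshev's inequality gives $\Prob[E_0]\le LB^2/(\tau^2d)$.

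For $i\ge1$, run the mechanism with $x_i$ replaced by the all-ones vector, leaving the definition of $Z_i$ unchanged. Given $\theta$, the other rows and this new list, the terms of $Z_i(y)$ are independent with mean zero, so the same bound holds for the new list. For fixed $\theta,x_1,\dots,x_n$, the event $E_i$ is a fixed set of lists. Applying privacy and then averaging gives $\Prob[E_i]\le e^\eps LB^2/(\tau^2d)+\delta$. Summing over $i$ completes the proof.
\end{proof}

The next lemma passes from lists of vectors to arbitrary hypotheses.

\begin{lemma}\label{lem:hide}
Fix $a,b,t,\zeta,n,\eps$. Let $\theta$ be uniform in $\{\pm1\}^d$ and let $X\sim(D^-_\theta)^{\otimes n}$. Every $(\eps,\delta)$-DP learner $M$ satisfies
\[
\Prob\big[\ov(M(X),P_\theta+K_\theta)\ge\zeta\big]\le n\delta+o(1)\qquad\text{as }d\to\infty.
\]
\end{lemma}

\begin{proof}
Write $R_y:=P_y+K_y$. If $\dist(y,y')>1/4$, the supports of $K_y$ and $K_{y'}$ are disjoint, so $\ov(R_y,R_{y'})\le(3/4)^k\le\zeta^2/2$. Given a hypothesis $h$, choose a maximal subset of $\{y:\ov(h,R_y)\ge\zeta\}$ with pairwise distances above $1/4$. If it has $L$ elements, Cauchy--Schwarz for the subgraph indicators gives
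\[
(L\zeta)^2\le\sum_{y,y'}\ov(R_y,R_{y'})\le2L+L^2\zeta^2/2.
\]
Hence $L\le4/\zeta^2$. For $h=M(X)$ this list is private by post-processing. On the event in the statement, maximality shows that it contains a $y$ with $\langle y,\theta\rangle\ge d/2$.

We may drop the conditioning in the keys of $X$, since this changes the law of $X$ by $o(1)$ in total variation. Thus, if record $i$ is a key, we take it to be the row $x_i$ of Lemma~\ref{lem:finger}. Condition on the types of the records and on the indices appearing in hard records. These indices form a set $J$ of size at most $nk$. Condition also on the columns $\omega_j$ for $j\in J$. The other $d':=d-|J|$ columns keep their original law, and the list is an $(\eps,\delta)$-DP function of the rows restricted to them. On those columns, the inner product of $y$ and $\theta$ is at least $d/2-nk\ge d'/3$ for large $d$. Lemma~\ref{lem:finger} now applies.
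\end{proof}

We turn to learning without privacy. We need a form of the factor-$2$ guarantee for finite classes that also covers candidates of mass less than one. For a fixed $q$, let
\[
\miss(\nu):=|\nu|-\ov(q,\nu)
\]
be the mass of $\nu$ that is missing from $q$. This quantity is additive over measures with disjoint supports, and equals $\TV(q,\nu)$ when $\nu$ is a distribution.

\begin{lemma}\label{lem:flat}
Let $p_1,\dots,p_L$ be known distributions on a countable domain. From a number of samples of $q$ depending only on $L$ and $\alpha$, one can compute a distribution $h$ such that, for every $\nu=\sum_is_ip_i$ with $s_i\ge0$ and $\sum_is_i\le1$,
\[
\E\,\TV(h,q)\le1-|\nu|+2\miss(\nu)+3\alpha.
\]
\end{lemma}

\begin{proof}
Let $\lambda:=\sum_ip_i$. Round each ratio $p_i/\lambda$ down to a multiple of $\alpha/L$, obtaining $\tilde p_i\le p_i$ with $|p_i-\tilde p_i|\le\alpha$. Partition the domain by the vector of rounded ratios, with one extra cell for $\{\lambda=0\}$. There are at most $(L/\alpha+1)^L+1$ cells. Using empirical cell frequencies, we can therefore estimate $h^\circ:=\sum_cq(c)\lambda_c$ to expected error $\alpha$. Output this estimate.

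Let $\tilde\nu:=\sum_is_i\tilde p_i$ and $r:=q\wedge\tilde\nu$. On each cell $c$, the measure $\tilde\nu$ is proportional to $\lambda$. If $\tilde\nu(c)>0$, both $h^\circ$ and $q$ are thus at least $\frac{r(c)}{\tilde\nu(c)}\,r$ on $c$. Summing over these cells,
\[
\ov(h^\circ,q)\ge\sum_c\frac{r(c)^2}{\tilde\nu(c)}\ge2|r|-|\tilde\nu|\ge2\ov(q,\nu)-|\nu|-2\alpha.
\]
Rearranging gives the claim.
\end{proof}

We can now prove the first half of Theorem~\ref{thm:informal}. The gap appears at arbitrarily small levels of contamination.

\begin{theorem}\label{thm:lower}
For every $C\ge2$, there is a class $\cH_C$ on a countable domain such that:
\begin{enumerate}
\item $\cH_C$ is $C$-agnostically learnable.
\item For all $n$, all $\eps,\delta\ge0$ and all $\eta\in(0,1/C^2]$, every $(\eps,\delta)$-DP learner $M$ satisfies
\[
\sup_{q:\,\opt(q)\le\eta}\ \E_{X\sim q^{\otimes n}}\,\TV(M(X),q)\ge(1-n\delta)\,C^2\eta.
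\]
\end{enumerate}
In particular, $\cH_C$ is not privately $C'$-agnostically learnable for any $C'<C^2$.
\end{theorem}

\begin{proof}
Let $\cH_C$ contain the distributions~\eqref{eq:construction} for all $d$ and $\theta$, all rational $a\in(0,1]$ and all rational $\zeta\in(0,a/4]$, with
\[
t:=\frac{a/C+2\zeta}{C},\qquad b:=\frac aC-t\ge0.
\]

The non-private learner first draws $\lceil\ln(1/\alpha)/\alpha\rceil$ samples. It makes a list containing $\pt(*)$ and, for each key or tag $z$ that it sees, the distributions $P_z,K_z,T_z$ with the parameters on the label of $z$. It then applies Lemma~\ref{lem:flat} with fresh samples. The sample size depends only on $\alpha$.

Fix any $q$ and any $D_\theta\in\cH_C$, and put $\gamma:=\TV(q,D_\theta)=\miss(D_\theta)$. A fixed set of $q$-mass at least $\alpha$ is hit in the first stage with probability at least $1-\alpha$. We bound $1-|\nu|+2\miss(\nu)$ in three cases, assuming in the first two that the relevant set is hit.
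\begin{itemize}
\item \emph{The tag $\theta$ has $q$-mass at least $\alpha$.} Take $\nu=D_\theta$. The bound is $2\gamma\le C\gamma$.
\item \emph{The tag has mass below $\alpha$, and the support of $K_\theta$ has mass at least $\alpha$.} For an observed key $z$ in that support, take $\nu=(1-a)\pt(*)+(a-a/C)P_z$. Let $\nu^\circ$ be the same measure with $P_\theta$ in place of $P_z$. Additivity gives $\miss(\nu^\circ)+t-\alpha\le\gamma$. By~\eqref{eq:key}, the bound is at most
\[
a/C+2\zeta+2\miss(\nu^\circ)\le C\big(t+\miss(\nu^\circ)\big)\le C(\gamma+\alpha).
\]
\item \emph{Both have mass below $\alpha$.} Take $\nu=(1-a)\pt(*)$. Now $\miss(\nu)+a/C-2\alpha\le\gamma$, so the bound is $a+2\miss(\nu)\le C(\gamma+2\alpha)$.
\end{itemize}
The expected error is therefore at most $C\gamma+(2C+4)\alpha$. Taking the infimum over $D_\theta$ and rescaling $\alpha$ proves the first part.

For the second part, choose a positive rational $a<C^2\eta$ and then $\zeta$ small enough that $t\le\eta$. We have $\opt(D_\theta^-)\le t\le\eta$, and every $h$ satisfies
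\[
\ov(h,D_\theta^-)\le1-a+\ov(h,P_\theta+K_\theta).
\]
By Lemma~\ref{lem:hide}, the expected error on $D_\theta^-$, averaged over $\theta$, is at least $(a-\zeta)(1-n\delta-o(1))$. Let $d\to\infty$, then $\zeta\to0$, then $a\to C^2\eta$.

Finally, private $C'$-agnostic learnability would give, at $\eta=1/C^2$, that $1-\kappa\le C'/C^2+\alpha$ for all $\alpha,\kappa>0$. Hence $C'\ge C^2$.
\end{proof}

A different choice of weights gives the lower bound on sample complexity.

\begin{theorem}\label{thm:samples}
Let $f\colon(0,1]\to[1,\infty)$ be non-increasing with $f(\alpha)\ge1/\alpha$. There is a class $\cH_f$ on a countable domain such that:
\begin{enumerate}
\item For all $\alpha,\beta\in(0,1)$, every member of $\cH_f$ can be learned to error $\alpha$ with probability $1-\beta$ from $\lceil4f(\alpha)\ln(1/\beta)\rceil$ samples.
\item Let $\alpha\in(0,1/8]$, $\eps>0$ and $0<\delta<1/(8n)$. If an $(\eps,\delta)$-DP learner with $n$ samples has error at most $\alpha$ with probability at least $1/2$ on every member of $\cH_f$, then
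\[
n\ge f\left(\frac1{f(8\alpha)}\right)\cdot\frac1\eps\ln\frac1{8n\delta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cH_f$ contain the distributions~\eqref{eq:construction} for all $d$, $\theta$ and $a\in\{1,\frac12,\frac14,\dots\}$, with
\[
b:=\zeta:=\frac1{4f(a)},\qquad t:=\frac1{4f(1/f(a))}.
\]
The assumption on $f$ gives $t\le b\le a/4$.

The non-private learner outputs $D_\theta$ if it sees a tag $\theta$. Otherwise, it outputs $D_z$ if it sees a key $z$, and $\pt(*)$ if it does not. Its error never exceeds $a$, so suppose that $\alpha<a$. After seeing a key, its error is at most $\zeta+b+t<1/f(a)$. If $\alpha\ge1/f(a)$, a key therefore suffices, and $b\ge1/(4f(\alpha))$. If $\alpha<1/f(a)$, a tag suffices, and $t\ge1/(4f(\alpha))$. In either case the required record appears with probability at least $1-\beta$.

For the second part, choose $a$ with $4\alpha\le a<8\alpha$. Any $h$ with $\TV(h,D_\theta)\le\alpha$ satisfies
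\[
\ov(h,P_\theta)\ge a-b-t-\alpha\ge a/4\ge\zeta.
\]
Draw $\theta$ uniformly and $X\sim D_\theta^{\otimes n}$. Replacing each tag by a fresh key produces a sample from $(D_\theta^-)^{\otimes n}$. Let $s:=\eps^{-1}\ln(1/(8n\delta))$. By Markov's inequality, more than $s$ records are replaced with probability at most $nt/s$. Group privacy (Fact~\ref{fact:group}) and Lemma~\ref{lem:hide} give
\[
\frac12\le\frac{nt}{s}+e^{\eps s}\big(n\delta+o(1)+n\delta\big)=\frac{nt}s+\frac14+o(1).
\]
Letting $d\to\infty$ yields $n\ge s/(4t)=s\,f(1/f(a))\ge s\,f(1/f(8\alpha))$.
\end{proof}

\section{The Matching Upper Bound}\label{sec:upper}

Let $\cH$ be $C$-agnostically learnable on an infinite domain $\cX$, and fix $\alpha\in(0,1)$. Throughout this section, $A$ is a learner that satisfies~\eqref{eq:agn} with $m\ge1$ samples. We may assume that $A$ is deterministic, since averaging its output over its coins does not increase the expected error. Set
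\[
L:=\lceil2m^2/\alpha\rceil,\qquad\xi:=\frac{\alpha^2}{8L},\qquad\Lambda:=\frac{4^m}{\alpha^2}.
\]
Fix a distribution $\mu$ that is uniform on $\lceil1/\xi\rceil$ points of $\cX$.

We begin by showing that the overlap guaranteed by $A$ cannot come from diffuse contamination.

\begin{lemma}\label{lem:junk}
Let $p\in\cH$. Let $r,\rho,g$ be measures such that $r\le p\wedge\rho$, the sum $\rho+g$ is a distribution, and every atom of $g$ has mass at most $2\xi$. Then
\[
\E_{S\sim(\rho+g)^{\otimes m}}\ov(A(S),\rho)\ge1-C(1-|r|)-2\alpha.
\]
\end{lemma}

\begin{proof}
If $g=0$, this follows from~\eqref{eq:agn}. Otherwise, draw $y_1,\dots,y_L$ independently from $g/|g|$, and let $q_y:=\rho+\frac{|g|}L\sum_i\pt(y_i)$. Since $r\le p\wedge q_y$, we have $\opt(q_y)\le1-|r|$. For $S\sim q_y^{\otimes m}$ and $h:=A(S)$, it follows that $\E\ov(h,q_y)\ge1-C(1-|r|)-\alpha$. By subadditivity,
\[
\ov(h,q_y)\le\ov(h,\rho)+\sum_{i=1}^L\min\{|g|/L,\ h(\{y_i\})\}.
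\]
Generate each entry of $S$ by selecting either the component $\rho$ or an index $i$. The selected indices contribute at most $m/L$ to the sum. Given the selections and $S$, each unselected $y_i$ still has law $g/|g|$, so the conditional mean of $h(\{y_i\})$ is at most $2\xi/|g|$. The expected contribution of the unselected indices is thus at most $\min\{|g|,2L\xi/|g|\}\le\sqrt{2L\xi}=\alpha/2$.

Some index is selected twice with probability at most $\binom m2/L$. Replacing repetitions by fresh draws shows that the marginal law of $S$ is within this distance of $(\rho+g)^{\otimes m}$. Since $m/L+\binom m2/L\le\alpha/2$, the lemma follows.
\end{proof}

Independent runs of $A$ need not be close to one another. The next lemma shows that their expected common part can nevertheless be learned to any accuracy, and that a bounded multiple of it covers most of the uncontaminated mass.

\begin{lemma}\label{lem:cover}
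Fix a distribution $q$. Let $h_1,h_1',\dots,h_\ell,h_\ell'$ be independent outputs of $A$ on samples from $(q+\mu)/2$, and let
\[
u:=\E[h_1\wedge h_1'],\qquad\hat u:=\frac1\ell\sum_{i=1}^\ell h_i\wedge h_i'.
\]
Then $\E\|\hat u-u\|\le1/\sqrt\ell$. Moreover, every $p\in\cH$ satisfies
\[
|p\wedge q\wedge\Lambda u|\ge1-C\,\TV(p,q)-3\alpha.
\]
\end{lemma}

\begin{proof}
Take densities with respect to $\lambda:=q+\E h_1$. By Fact~\ref{fact:density}, singular parts do not affect the minima below. Let $G(x,s):=\Prob[h_1(x)>s]$, so that $\iint G\,ds\,d\lambda\le1$ and $u(x)=\int_0^\infty G(x,s)^2\,ds$. Similarly, $\hat u(x)$ is the integral over $s$ of an average of $\ell$ independent Bernoulli variables with mean $G(x,s)^2$. That average has standard deviation at most $G(x,s)/\sqrt\ell$. Integrating proves the first claim.

For the second, let $r:=p\wedge q$ and $\eta:=1-|r|=\TV(p,q)$. Define $G^\circ$ like $G$, but with samples from $r+\eta\mu$. Since $r+\eta\mu\le q+\mu$, we have $G^\circ\le2^mG$. By Lemma~\ref{lem:junk} with $\rho=r$ and $g=\eta\mu$, the integral of $G^\circ$ over the subgraph of $r$ is at least $1-C\eta-2\alpha$. Hence
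\[
W:=\{(x,s):0<s<r(x),\ G^\circ(x,s)\ge\alpha\}
\]
has measure at least $1-C\eta-3\alpha$. On $W$ we have $\Lambda G^2\ge1$. The length of the section of $W$ above $x$ is therefore at most $\min\{r(x),\Lambda u(x)\}$, which proves the claim.
\end{proof}

We will not know which part of the covering measure is uncontaminated. By the following form of weak regularity~\cite{FK99}, the expected overlap achieved by $A$ depends, up to a small error, on only boundedly many statistics of its input distribution.

\begin{lemma}\label{lem:reg}
There is $R=R(m,\alpha)$ with the following property. For every measure $v$ on $\cX$ with $|v|\le\Lambda+1$, there is a partition of $\cX$ into at most $R$ cells such that, whenever distributions $q',q''\le v$ give equal mass to each cell, every distribution $q$ satisfies
\[
\Big|\E_{S\sim(q')^{\otimes m}}\ov(A(S),q)-\E_{S\sim(q'')^{\otimes m}}\ov(A(S),q)\Big|\le2\alpha.
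\]
\end{lemma}

\begin{proof}
Let $V:=v^{\otimes m}$, $\Gamma:=(\Lambda+1)^m$ and $\lambda:=\int A(S)\,dV(S)$. Let $\Phi(S)$ and $\phi_q$ be the subgraph indicators of the $\lambda$-absolutely continuous parts of $A(S)$ and $q$. They lie in the unit ball of $L_2(\lambda\times\mathrm{Leb})$. By Fact~\ref{fact:density}, for each $q$ we have $\ov(A(S),q)=\langle\Phi(S),\phi_q\rangle$ for $V$-almost every $S$.

For a partition $\cP$, let $\Phi_\cP$ be obtained by averaging $\Phi$, with respect to $V$, over each product of $m$ cells. Its \emph{energy} $\int\|\Phi_\cP\|_2^2\,dV$ is at most $\Gamma$. Start with the trivial partition. While some box $E=E_1\times\dots\times E_m$ satisfies
\begin{equation}\label{eq:box}
\Big\|\int_E(\Phi-\Phi_\cP)\,dV\Big\|_2>\alpha,
\end{equation}
refine $\cP$ by $E_1,\dots,E_m$ to obtain $\cP'$. The integral in~\eqref{eq:box} equals $\int_E(\Phi_{\cP'}-\Phi_\cP)\,dV$. By Cauchy--Schwarz, $\int\|\Phi_{\cP'}-\Phi_\cP\|_2^2\,dV>\alpha^2/\Gamma$, and by orthogonality this is the increase in energy. The process thus stops within $\Gamma^2/\alpha^2$ steps, with at most $R:=2^{m\Gamma^2/\alpha^2}$ cells.

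The density of $q'$ with respect to $v$ takes values in $[0,1]$, so the density of $(q')^{\otimes m}$ with respect to $V$ is an average of indicators of boxes. Hence $\|\int(\Phi-\Phi_\cP)\,d(q')^{\otimes m}\|_2\le\alpha$, and likewise for $q''$. The two integrals of $\Phi_\cP$ coincide, because they depend only on cell masses. Taking the inner product with $\phi_q$ completes the proof.
\end{proof}

We combine these lemmas into a non-private routine that turns a block of samples from $q$ into a distribution $Q$ over synthetic datasets.
\begin{enumerate}
\item Compute $\hat u$ as in Lemma~\ref{lem:cover}, with $\ell:=\lceil(m\Lambda/\alpha)^2\rceil$, and put $w:=\Lambda\hat u$. Samples from $(q+\mu)/2$ are obtained by replacing each record, with probability $1/2$, by a draw from $\mu$.
\item Take the partition of Lemma~\ref{lem:reg} for $v=w+\mu$. Call $x$ \emph{heavy} if $w(\{x\})>\xi$, and make each heavy point a cell of its own. There are now at most $R':=R+\Lambda/\xi$ cells, and the conclusion of the lemma still holds.
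\item From $\lceil R'm^2/\alpha^2\rceil$ fresh samples, compute the empirical cell frequencies $\hat q(c)$. Output $Q:=\tilde q^{\otimes m}$, where
\begin{equation}\label{eq:synth}
\tilde q:=\sum_c\min\{\hat q(c),w(c)\}\,w_c+\tilde\tau\mu
\end{equation}
and $\tilde\tau\in[0,1]$ makes the total mass one.
\end{enumerate}
The size of the block depends only on $m$ and $\alpha$.

\begin{lemma}\label{lem:block}
For every distribution $q$, the routine satisfies
\[
\E\int\ov(A(S),q)\,dQ(S)\ge1-C^2\opt(q)-(4C+5)\alpha.
\]
Moreover, there is a non-random measure $U$, depending on $q$, with $|U|\le(\Lambda+1)^m$ and $\E|Q\wedge U|\ge1-\alpha$.
\end{lemma}

\begin{proof}
Fix $p\in\cH$ and let $r:=p\wedge q\wedge w$. Lemma~\ref{lem:cover} gives
\begin{equation}\label{eq:first}
\E[1-|r|]\le C\,\TV(p,q)+3\alpha+\Lambda/\sqrt\ell\le C\,\TV(p,q)+4\alpha.
\end{equation}
Condition on the first two steps, and put $z_c:=\min\{q(c),w(c)\}$ and $\tau:=1-\sum_cz_c$. Consider
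\[
q':=\sum_cz_c\,w_c+\tau\mu,\qquad
\rho_0:=r+\sum_c\big(z_c-r(c)\big)(w-r)_c,\qquad
q'':=\rho_0+\tau\mu.
\]
Here $q'$ is~\eqref{eq:synth} with exact frequencies, and $q''$ is used only in the analysis. Since $r(c)\le z_c\le w(c)$, we have $r\le\rho_0\le w$ and $\rho_0(c)=z_c$. Thus $q'$ and $q''$ are distributions below $w+\mu$ with equal cell masses.

Let $\rho$ agree with $\rho_0$ on heavy points and with $r$ elsewhere. Each heavy point is a cell $c$, and $z_c\le q(c)$, so $r\le\rho\le q$. Every atom of $q''-\rho$ has mass at most $2\xi$, since each of $w$ and $\mu$ contributes at most $\xi$ to it. Lemma~\ref{lem:junk} therefore gives
\[
\E_{S\sim(q'')^{\otimes m}}\ov(A(S),q)\ge\E_{S\sim(q'')^{\otimes m}}\ov(A(S),\rho)\ge1-C(1-|r|)-2\alpha.
\]
By Lemma~\ref{lem:reg}, replacing $q''$ by $q'$ on the left loses at most $2\alpha$. Replacing $q'$ by $\tilde q$ loses at most
\[
m\,\E\,\TV(\tilde q,q')\le m\,\E\sum_c|\hat q(c)-q(c)|\le\alpha.
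\]
Now average over the first two steps, apply~\eqref{eq:first}, and take the infimum over $p$. This proves the first claim.

For the second, take $U:=(\Lambda u+\mu)^{\otimes m}$. Since $\tilde q\le\Lambda\hat u+\mu$, the measure $\tilde q\wedge(\Lambda u+\mu)$ has mass at least $1-\Lambda\|\hat u-u\|$. Its $m$-th power lies below $Q\wedge U$, so $\E|Q\wedge U|\ge1-m\Lambda/\sqrt\ell\ge1-\alpha$.
\end{proof}

It remains to sample privately from the outputs of many blocks. The following sampler needs only that they lie mostly below a common measure of bounded mass. It does not need to know that measure.

\begin{lemma}\label{lem:sampler}
Let $\eps\in(0,1]$, $\delta\in(0,1)$ and $k\ge3/(\alpha\eps)$. There is a mechanism that maps distributions $Q_1,\dots,Q_k$ on a space $\cY$ to a point $Y\in\cY\cup\{\bot\}$, is $(\eps,\delta)$-DP with respect to changing one $Q_i$, and has the following guarantee. For every finite measure $U$ on $\cY$ and every measurable $F\colon\cY\to[0,1]$, extended by $F(\bot)=0$,
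\[
\E F(Y)\ge\frac1k\sum_{i=1}^k\int F\,d(Q_i\wedge U)-\alpha-\frac{|U|\ln(1/\delta)}{\eps k}.
\]
\end{lemma}

\begin{proof}
Let $\psi(z):=\eps^{-1}\ln(1-\delta+\delta e^{\eps z})$ for $z\ge0$. We have $\psi(0)=0$, $\psi'(0)=\delta$, $0\le\psi'\le1$, and $\psi'(z+x)\le e^{\eps x}\psi'(z)$ for $x\ge0$. In particular $\psi(1)\le3\delta$, and
\begin{equation}\label{eq:psi}
z-\eps^{-1}\ln(1/\delta)\le\psi(z)\le z,\qquad\psi(z+1)\le e^\eps\psi(z)+3\delta.
\end{equation}
Take densities with respect to any finite $\lambda$ that dominates the $Q_i$, and let $N(y,s):=\#\{i:Q_i(y)>s\}$. Define
\[
\Prob[Y\in E]:=\frac{1-\alpha}k\int_E\int_0^\infty\psi(N(y,s))\,ds\,d\lambda(y)\qquad(E\subseteq\cY),
\]
and give the remaining probability to $\bot$. Since $\iint N=k$, we have $\Prob[Y=\bot]\ge\alpha$. The inner integral is homogeneous of degree one in the densities, so the definition does not depend on $\lambda$. We may thus enlarge $\lambda$ to dominate a replacement for $Q_i$, or to dominate $U$.

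Replacing $Q_i$ by $Q_i'$ raises $N$ by at most one, and only on the subgraph of $Q_i'$, which has measure one. By~\eqref{eq:psi}, the new output $Y'$ satisfies $\Prob[Y'\in E]\le e^\eps\Prob[Y\in E]+3\delta/k$ for $E\subseteq\cY$. Likewise, $N$ falls by at most one, and only on the subgraph of $Q_i$. Since $\psi$ is $1$-Lipschitz,
\[
\Prob[Y'=\bot]\le\Prob[Y=\bot]+1/k\le e^\eps\,\Prob[Y=\bot].
\]
Together these two inequalities prove privacy. For accuracy, use $\psi(N)\ge N-\eps^{-1}\ln(1/\delta)$ on the subgraph of $U$, and $\psi(N)\ge0$ elsewhere. The integral of $FN$ over that subgraph is $\sum_i\int F\,d(Q_i\wedge U)$.
\end{proof}

We conclude with the second half of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:upper}
Let $C\ge1$, and let $\cH$ be a $C$-agnostically learnable class on a standard Borel domain. For every $\alpha>0$ there is a finite $n_0$ such that, for all $\eps\in(0,1]$ and $\delta\in(0,1)$, some $(\eps,\delta)$-DP learner $M$ with $n\le n_0\ln(e/\delta)/\eps$ samples satisfies
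\[
\E_{X\sim q^{\otimes n}}\,\TV(M(X),q)\le C^2\opt(q)+\alpha\qquad\text{for every distribution }q.
\]
In particular, $\cH$ is privately $C^2$-agnostically learnable.
\end{theorem}

\begin{proof}
On a finite domain, a histogram with Laplace noise~\cite{DMNS06} suffices. Otherwise, run the routine on
\[
k:=\left\lceil\frac{3(\Lambda+1)^m\ln(e/\delta)}{\alpha\eps}\right\rceil
\]
disjoint blocks, and pass the results $Q_1,\dots,Q_k$ to the sampler of Lemma~\ref{lem:sampler}, with $\cY=\cX^m$. Output $A(Y)$, or $\mu$ if $Y=\bot$.

Once the coins of the blocks are fixed, changing one record changes at most one $Q_i$. The learner is therefore $(\eps,\delta)$-DP. For accuracy, apply Lemma~\ref{lem:sampler} with $F(S)=\ov(A(S),q)$ and the measure $U$ of Lemma~\ref{lem:block}, which is the same for all blocks. This gives
\[
\E F(Y)\ge\E\int F\,dQ_1-3\alpha\ge1-C^2\opt(q)-(4C+8)\alpha.
\]
The expected error is at most $1-\E F(Y)$, so rescaling $\alpha$ proves the bound. The last claim follows because $n\delta\to0$ as $\delta\to0$.
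\end{proof}

\appendix
\section{Standard Facts}\label{sec:facts}

The first fact follows pointwise from the corresponding properties of the minimum of two numbers.

\begin{fact}
Overlap is monotone in each argument and satisfies $\ov(\mu,\nu+\nu')\le\ov(\mu,\nu)+\ov(\mu,\nu')$. In particular, $\ov(\mu,\nu)\le\ov(\mu,\nu')+|(\nu-\nu')_+|$.
\end{fact}

The second follows by changing one record at a time.

\begin{fact}\label{fact:group}
If $M$ is $(\eps,\delta)$-DP and $X,X'$ differ in $j$ entries, then $\Prob[M(X)\in E]\le e^{\eps j}(\Prob[M(X')\in E]+j\delta)$.
\end{fact}

The remainder of this appendix is needed only for uncountable domains.

\begin{fact}\label{fact:density}
On a standard Borel space, the density of the $\lambda$-absolutely continuous part of a finite measure $\nu$ can be chosen jointly Borel in $(\nu,\lambda,x)$. Let $h$ be a random distribution with $\E h\ll\lambda$, and let $\nu$ be a finite measure that is fixed or independent of $h$. Almost surely, $h\wedge\nu$ is absolutely continuous with respect to $\lambda$, with density $\min\{h(x),\nu(x)\}$.
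\end{fact}

For the first statement, take the limit of the ratios of cell masses along a refining sequence of finite partitions that generates the $\sigma$-algebra, and use martingale convergence. For the second, the singular part of $\nu$ lives on a $\lambda$-null set, to which $h$ almost surely gives no mass.

It follows that minima, overlaps and the sampler of Lemma~\ref{lem:sampler} are Borel in their inputs. The partition of Lemma~\ref{lem:reg} can also be chosen as a Borel function of $v$. If some box satisfies the strict inequality~\eqref{eq:box}, then so does a box with sides in a fixed countable generating algebra, and we choose the first such box in a fixed enumeration. This test is Borel because the square of the left side of~\eqref{eq:box} equals
\[
\iint\ov(A(S),A(S'))\,\chi(S)\chi(S')\,dV(S)\,dV(S'),
\]
where $\chi$ is the indicator of the box minus its averages over products of cells. Finally, after identifying $\cX$ with a Borel subset of $[0,1]$, the heavy points are the jumps larger than $\xi$ of the distribution function of $w$, and listing them in increasing order is Borel.

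\end{document}
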